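# Complex eigenvalues determine the spectral distribution of a normal source under known unitarily invariant noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem for noise-plus-structure matrices $M=S+UBU^\dagger$ with $U$ Haar unitary. The noise $B$ is bounded and has a known, non-scalar limit in $*$-moments. It need not be Gaussian, Hermitian or normal. We prove that the eigenvalues of one sample of $M$ asymptotically determine the spectral distribution of every bounded normal source $S$. This includes the model $S+LXR$ when the eigenbasis of $S$ is Haar distributed. For Ginibre noise, a linear program recovers each mixed moment of a normal source with error $O(\log N/N)$. Without normality, uniqueness fails. If a non-scalar normal source explains the limiting density, it is singled out among all sources that do so by a strict minimum principle.

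## I. Inferring structure from noisy eigenvalues

Random matrix models of data usually have two parts, a signal and a noise that hides it. Grela and Guhr [1] studied the non-Hermitian model

$$M=S+LXR, \tag{1}$$

where $S$ is the source, $L,R$ are positive diagonal matrices and $X$ is a complex Ginibre matrix. The same model describes partly structured neuronal networks [2]. The motivation in Ref. [1] is inference, since an experiment gives access only to $M$. That work computes the spectral density of $M$ from $S$ and finds that normal and non-normal sources behave differently. It asks whether this difference matters for applications.

We address the inference problem itself: does the spectral density of $M$ determine that of $S$?

For Hermitian matrices in generic position the answer is yes, by Voiculescu's $R$-transform [3]. The same transform applies to non-Hermitian matrices, but it yields only the holomorphic moments $\int w^k d\mu(w)$ of the source spectrum $\mu$. These do not determine a measure in the plane. For instance, they vanish for all $k\ge1$ whenever $\mu$ is rotation invariant. The missing moments $\int w^j\bar w^k d\mu$ have to be read from the shape of the eigenvalue cloud and the density inside it.

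We show that this is possible for normal sources and impossible in general for non-normal ones. The positive result holds for the wider class

$$M=S+UBU^\dagger , \tag{2}$$

with $U$ Haar unitary and $B$ bounded with a known non-scalar limit. It covers correlated Gaussian noise, as well as elliptic, unitary, Hermitian and anti-Hermitian noise. The mechanism is that the regularized log-determinant of $S$ is superharmonic on hyperbolic three-space, and harmonic exactly when $S$ is normal.

In Sec. II we prove the general theorem. In Sec. III we turn to the model (1), to error bounds for Ginibre noise, and to non-normal sources. We conclude in Sec. IV. The finite-$N$ estimates are in the appendices.

## II. Spectral density of $M$ and its inversion

An *operator* is an element of a von Neumann algebra with a faithful normal tracial state $\tau$. Matrices are included with $\tau=N^{-1}\mathrm{Tr}$. A compactly supported probability measure $\nu$ is identified with a normal operator having spectral measure $\nu$.

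We write $|a|^2=a^\dagger a$, $\rho_A$ for the empirical eigenvalue measure of a matrix $A$, and $W_1$ for the Wasserstein distance. The potential of a measure is
$$V_\rho(z)=\int\log|z-w|^2\,d\rho(w).$$
The entries of $X$ have variance $1/N$.

Throughout this section $M_N=S_N+UB_NU^\dagger$, with deterministic $S_N,B_N$ and the following assumption.

**Noise assumption.** We have $\|B_N\|\le K$, and $B_N$ converges in $*$-moments to an operator $b$ that is not a multiple of the identity.

The direct problem, computing the limiting density or Brown measure from the source, has a large literature. Circular, elliptic and $R$-diagonal noises are treated in Refs. [2, 4–7], and a general hermitization method is given in Ref. [8]. Recent work includes spectral boundaries for invariant noise [9], convergence for polynomials in GUE matrices [10], and a variational formula for matrix semicircles [11].

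The inverse problem, called free deconvolution, is well developed for Hermitian matrices [3, 12]. The closest non-Hermitian result we know is that of Ho and Zhong [13]. They relate the Brown measure of a Hermitian source plus circular noise to a Hermitian free convolution. We know of no published inversion theorem for general normal sources under additive non-Hermitian noise, even Ginibre noise.

**Theorem 1.** *Under the noise assumption there is a map $\mathcal T$, depending only on $b$ and $K$, such that for every sequence of normal matrices with $\|S_N\|\le1$,*
$$W_1\big(\mathcal T(\rho_{M_N}),\rho_{S_N}\big)\to0\quad\text{in probability.}$$
*If in addition $\rho_{S_N}\to\mu$ and $\mu$ is not a point mass, then $\rho_{M_N}$ converges in probability to a deterministic measure $\rho$, and $\mu$ is the unique solution of the extremal problem (16) below.*

### A. Generating function

For an operator $a$, $x\in\mathbb C$ and $\epsilon\ge0$, set
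$$F_a(x,\epsilon)=\tau\log(|a-x|^2+\epsilon),\qquad H_a(x)=\tau|a-x|^{-2}\in(0,\infty].$$
For $|x|>\|a\|$ put $G_a(x)=\tau(x-a)^{-1}$. There $G_a$ and $H_a$ are the $x$- and $\epsilon$-derivatives of $F_a$ at $\epsilon=0$. Also $H_a\ge|G_a|^2$, with equality only if $a$ is scalar.

Let $Y=(|a-x|^2+\epsilon)^{-1}$ and $\tilde Y=(|(a-x)^\dagger|^2+\epsilon)^{-1}$. Differentiation gives

$$\partial_x\partial_{\bar x}F_a=\epsilon\,\tau(Y\tilde Y),\qquad \partial_\epsilon^2F_a=-\tau Y^2=-\tau\tilde Y^2. \tag{3}$$

Thus $F_a$ is subharmonic in $x$, and

$$(\partial_x\partial_{\bar x}+\epsilon\,\partial_\epsilon^2)F_a=-\frac\epsilon2\,\tau\big[(Y-\tilde Y)^2\big]. \tag{4}$$

The right side vanishes exactly when $a$ is normal.

Regard $\mathbb H=\mathbb C\times(0,\infty)$ as hyperbolic space, the second coordinate being the squared height. For $p=(x,\epsilon)$ and $m=(\zeta,t)$ the distance is given by
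$$2\cosh d(p,m)=\frac{T(p,m)}{\sqrt{\epsilon t}},\qquad T(p,m)=|x-\zeta|^2+\epsilon+t .$$
The differential operator in Eq. (4), multiplied by $4\epsilon$, is the Laplacian of $\mathbb H$.

Adding the points $(x,0)$ and $\infty$ gives a closed ball $\overline{\mathbb H}$. Hyperbolic Brownian motion $\beta$ started at $(x,\epsilon)$ converges to a boundary point $\beta_\infty=(u,0)$, where $u$ has density $\pi^{-1}\epsilon(|u-x|^2+\epsilon)^{-2}$.

**Lemma 1.** *For every stopping time $\sigma\le\infty$ we have $\mathbb E F_a(\beta_\sigma)\le F_a(\beta_0)$, with equality if $a$ is normal.*

*Proof.* The Poisson integral of $\log|u-w|^2$ is $\log(|x-w|^2+\epsilon)$. Integration in $w$ and the strong Markov property give the normal case.

For general $a$, convolve in $x$ with a smooth, radial, compactly supported probability density $\chi$. The function $(F_a-F_0)*\chi$ is continuous on $\overline{\mathbb H}$ and superharmonic by Eq. (4). The normal case applies to $F_0*\chi$. Hence
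$$\mathbb EF_a(\beta_\sigma)\le\mathbb E(F_a*\chi)(\beta_\sigma)\le(F_a*\chi)(\beta_0).$$
Now shrink $\chi$ to a point. ∎

We need a Legendre transform of $F_a$. For $m=(\zeta,t)\in\mathbb H$ define

$$I_a(m)=\max_{p\in\overline{\mathbb H}}\big[F_a(p)-\log T(p,m)\big],\qquad \phi_a(m)=I_a(m)+\tfrac12\log t, \tag{5}$$

where the bracket is $0$ at $p=\infty$. Let $\mathcal P_a(m)$ be the set of maximizers. For a source $s$ put

$$\Phi_s(z)=\inf_{\mathbb H}(\phi_s+\phi_{z-b})=\inf_{\zeta,\,t}\big[I_s(\zeta,t)+I_b(z-\zeta,t)+\log t\big]. \tag{6}$$

To expose the convexity in Eq. (5), introduce
$$Q(m)=\begin{pmatrix}1&\bar\zeta\\ \zeta&|\zeta|^2+t\end{pmatrix},\qquad Q(\infty)=\mathrm{diag}(0,1).$$
The map $m\mapsto Q(m)/\mathrm{Tr}\,Q(m)$ identifies $\overline{\mathbb H}$ with the Euclidean ball of $2\times2$ density matrices. This is the Klein model, in which geodesics are chords. Convex sets and convex combinations in $\overline{\mathbb H}$ refer to this ball. Convex functions on $\mathbb H$ are convex in hyperbolic arc length along geodesics.

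Let $P(p)$ be the adjugate of $Q(p)$. Then $T(p,m)=\mathrm{Tr}\,P(p)Q(m)$ and $F_a(p)=\mathcal F_a(P(p))$, where
$$\mathcal F_a(P)=\tau\log(P_{11}+P_{12}a+P_{21}a^\dagger+P_{22}a^\dagger a)$$
is concave and upper semicontinuous on $P\ge0$. Therefore $I_a(m)=J_a(Q(m))$ with

$$J_a(Q)=\max_{P\ge0,\,P\neq0}[\mathcal F_a(P)-\log\mathrm{Tr}\,PQ]=\max_{P\ge0}[\mathcal F_a(P)-\mathrm{Tr}\,PQ+1]. \tag{7}$$

Call $g$ an *upper derivative* of a function $u$ at $x$ if $u(x)$ is finite and
$$u(x+v)\le u(x)+2\,\mathrm{Re}(gv)+o(|v|).$$
A subharmonic function has at most one upper derivative at a point, since two would violate the mean value inequality.

**Lemma 2.**

(a) *The sets $\mathcal P_a(m)$ are nonempty and convex, and $\mathcal P_a$ has closed graph. If $\mathcal P_a(m)=\{p\}$ with $p\neq\infty$, then $I_a+\log T(p,\cdot)$ has derivative zero at $m$. Conversely, if its increment from $m$ to $m'$ is at least $-o(|m'-m|)$, then $p\in\mathcal P_a(m)$.*

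(b) *Let $T=T((x,0),m)$ and $g=(\bar x-\bar\zeta)/T$. If $(x,0)\in\mathcal P_a(m)$, then $H_a(x)\le1/T$ and $g$ is an upper derivative of $F_a(\cdot,0)$ at $x$. If $|x|>\|a\|$, $G_a(x)=g$ and $H_a(x)<1/T$, then $\mathcal P_a(m)=\{(x,0)\}$.*

(c) *The function $\phi_a$ is convex and $1$-Lipschitz on $\mathbb H$. The function $\Phi_s$ is subharmonic.*

(d) *Norm-bounded convergence in $*$-moments implies locally uniform convergence of $I_a$. Moreover $I_a\ge0$, and*
$$(|\zeta|-\|a\|)_+^2\le t\,e^{I_a(\zeta,t)}\le(|\zeta|+\|a\|)^2+t. \tag{8}$$

*Proof.* (a) By Fenchel duality, the maximizers in the last expression of Eq. (7) are the negatives of the subgradients of the convex function $J_a$. A convex function with a unique subgradient is differentiable, and a first-order lower bound gives a subgradient. Since $J_a(Q)+\log\mathrm{Tr}\,PQ$ is invariant under scaling of $Q$, it suffices to test these properties on $Q_{11}=1$.

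(b) These are the first-order conditions in $x$ and $\epsilon$. The one in $\epsilon$ uses monotone convergence. Sufficiency and uniqueness follow from concavity on the slice $\mathrm{Tr}\,PQ=1$, because every chord from $(x,0)$ enters $\epsilon>0$ transversally.

(c) The function $\phi_a$ is a supremum of functions $\text{const}-\log\cosh d(p,\cdot)$, so it is $1$-Lipschitz.

For convexity we use the argument behind Kempf–Ness convexity [14]. For $\Gamma\in SL_2(\mathbb C)$ define $m_\Gamma$ by $Q(m_\Gamma)\propto(\Gamma^\dagger\Gamma)^{-1}$. Then

$$\phi_a(m_\Gamma)=\sup_{P>0,\ \mathrm{Tr}P=1}\tau\log Z^\dagger Z,\qquad Z=P^{1/2}\,\Gamma\binom 1a. \tag{9}$$

If $Z$ depends holomorphically on a parameter, then
$$\partial\bar\partial\,\tau\log Z^\dagger Z=\tau\big[(Z^\dagger Z)^{-1}Z'^\dagger\big(1-Z(Z^\dagger Z)^{-1}Z^\dagger\big)Z'\big]\ge0 .$$
So the continuous function $(\phi_s+\phi_{z-b})(m_\Gamma)$ is plurisubharmonic in $(z,\Gamma)$, as is each summand.

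Replace $\Gamma$ by $e^{\lambda\xi}\Gamma$ with $\xi$ Hermitian and traceless. Then Eq. (9) is subharmonic in $\lambda$ and depends only on $\mathrm{Re}\,\lambda$, so it is convex. All geodesics arise in this way.

Finally, the Kiselman–Loeb minimum principle [15] states that the infimum over $\Gamma$ of a left $SU(2)$-invariant plurisubharmonic function on $\mathbb C\times SL_2(\mathbb C)$ is subharmonic or identically $-\infty$. Eq. (12) below excludes the second possibility.

(d) Replacing $P$ by $P+\gamma\mathbf 1$ in Eq. (7) costs at most $\gamma\,\mathrm{Tr}\,Q$. On compact subsets of $P>0$, the functions $\mathcal F_a$ converge uniformly. This proves the first claim. The lower bounds come from $p=\infty$ and $p=(\zeta,0)$. The upper bound follows from
$$(u+r)^2+\epsilon\le(u^2+\epsilon+t)(1+r^2/t)$$
with $u=|x-\zeta|$ and $r=|\zeta|+\|a\|$. ∎

### B. The limiting density

The infimum in Eq. (6) need not be attained, so we allow minimizers on the boundary. Let $\nu$ be a probability measure on the closed unit disc that is not a point mass. Put
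$$f_z=\phi_\nu+\phi_{z-b}-\log(1+|z|^2),\qquad f_\infty=I_\nu .$$
By Lemma 2, these are convex, $2$-Lipschitz functions depending continuously on $z$ in the Riemann sphere $\hat{\mathbb C}$.

Let $\mathcal A(z)$ be the set of $p\in\overline{\mathbb H}$ such that $f_z$ is nonincreasing along every geodesic running to $p$. Its points in $\mathbb H$ are exactly the minimizers of $f_z$. Let $\mathcal Z$ be the countable set consisting of $\infty$ and the points $(w,0)$ with $w$ an atom of $\nu$.

**Lemma 3.** *The sets $\mathcal A(z)$ are nonempty and convex, and $\mathcal A$ has closed graph. Moreover $\mathcal A(z)\subset\mathbb H\cup\mathcal Z$ for all $z$, and $\mathcal A(z)\subset\mathbb H$ for almost all $z$.*

*Proof.* The graph is closed because chords depend continuously on their endpoints.

If $f_z$ has no minimizer, let a minimizing sequence converge to $p$. Convexity gives $f_z\le f_z(m)$ on the chord $[m,p)$ for every $m$. Hence $p\in\mathcal A(z)$.

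If $p\ne p'$ lie in $\mathcal A(z)$, then $f_z$ is constant on the chord between them. Every geodesic running to $p$ comes arbitrarily close to this chord, so the constant is the minimum of $f_z$. This proves convexity.

Let $\kappa_a(w)$ be the trace of the kernel projection of $a-w$. As $t\to0$,
$$I_a(w,t)\ge F_a(w,t)-\log2t=(1-\kappa_a(w)+o(1))\log(1/t).$$
So for finite $z$, the relation $(w,0)\in\mathcal A(z)$ forces $\kappa_\nu(w)+\kappa_b(z-w)\ge1$. Both terms are less than one, so both are positive. Thus $w$ is an atom of $\nu$, and $z-w$ lies in the null set $\{F_b(\cdot,0)=-\infty\}$.

For $z=\infty$ the same estimate excludes every $(w,0)$. For finite $z$ we have $\infty\notin\mathcal A(z)$, since $\phi_\nu+\phi_{z-b}\ge\log t$. ∎

Suppose $s_n\to s$ and $b_n\to b$ in $*$-moments, with $\|s_n\|\le1$ and $\|b_n\|\le K$. Let $\Phi^{(n)}$ be the function (6) for $s_n,b_n$. Then

$$\limsup\Phi^{(n)}\le\Phi_s\ \text{ everywhere},\qquad \Phi^{(n)}\to\Phi_s\ \text{ a.e. if $s$ is normal and non-scalar}. \tag{10}$$

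The first statement follows from Lemma 2(d). For the second, the minimizers form a nonempty compact subset of $\mathbb H$ for almost every $z$. Locally uniform convergence of convex functions then implies convergence of their infima.

The following tool connects Eq. (6) with the eigenvalues. It is proved in App. A. Write $V_N=V_{\rho_{M_N}}$.

**Proposition 1.** *Let $\|S_N\|\le1$ and $S_N\to s$ in $*$-moments. For almost every $z$, $(V_N(z)-\Phi_s(z))_+\to0$ in probability. If the $S_N$ are normal and $s$ is not scalar, then $V_N(z)\to\Phi_s(z)$ in probability for almost every $z$.*

### C. Comparison of two sources

We come to the main step.

**Theorem 2.** *There is $r_0=r_0(K)$ with the following property. Let $\nu$ be a probability measure on the closed unit disc, and let $s$ be any operator with $\|s\|\le1$. If $\Phi_\nu\le\Phi_s$ almost everywhere, then*
$$G_\nu(x)=G_s(x)\quad\text{and}\quad H_\nu(x)\le H_s(x)\qquad\text{for }|x|>r_0 .$$
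*If moreover $H_\nu=H_s$ on a nonempty open subset of $\{|x|>r_0\}$, then $s$ is normal with spectral measure $\nu$.*

The idea is to build a closed surface in $\overline{\mathbb H}$ on which $F_\nu\le F_s$, and to carry this inequality to the points it encloses. The difficulty is that the surface can fold back on itself, so we must show that it encloses the points we need.

*Proof.* Both functions are subharmonic, so $\Phi_\nu\le\Phi_s$ everywhere. Put $h=F_\nu-F_s$ and $D=I_\nu-I_s$.

**Step 1: the region near infinity.** Let $\|a\|\le1$. Choose $r_0$ so large that the following holds for $|x|>r_0$, uniformly in $a$:

- $G_a$ is injective and nonzero;
- for $g=G_a(x)$, the equation $G_b(y)=g$ has a holomorphic solution $y=x+O(1)$ with $|y|>K$;
- $H_a(x)$ and $H_b(y)$ are less than $2|g|^2$.

Define

$$z=x+y-\frac1g,\qquad m=(\zeta,t)=\Big(x-\frac1{2g},\ \frac1{4|g|^2}\Big). \tag{11}$$

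Lemma 2(b), with $T=1/(2|g|^2)$, gives $\mathcal P_a(m)=\{(x,0)\}$ and $\mathcal P_b(z-\zeta,t)=\{(y,0)\}$.

By Lemma 2(a), the bracket in Eq. (6) has $\zeta$-derivative $g-g=0$ and $t$-derivative $1/t-2/T=0$ at $m$. By convexity $m$ is a minimizer. Hence

$$\Phi_a(z)=F_a(x,0)+F_b(y,0)+\log|g|^2 . \tag{12}$$

Near infinity, therefore, $\Phi_a$ is harmonic, equals $\log|z|^2+o(1)$, and satisfies $\partial_z\Phi_a=g$. The first relation in Eq. (11) is Voiculescu's addition rule [3].

The function $\Phi_s-\Phi_\nu$ is nonnegative, harmonic near $\infty$ and zero at $\infty$. So it vanishes near $\infty$. The two sources then give the same function $z(g)$, hence the same $x(g)$. Thus $G_\nu=G_s=:G$ and $h(x,0)=0$ for $|x|>1$.

If $\nu$ is a point mass, then $H_\nu=|G|^2\le H_s$, with equality only for scalar $s$, and the theorem follows. Assume from now on that $\nu$ is not a point mass.

**Step 2: reduction.** It suffices to show that the following is impossible:

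$$h>0\ \text{ on }\mathcal N\cap\mathbb H,\qquad \mathcal N=\mathcal D\times[0,\epsilon_0), \tag{13}$$

where $\epsilon_0>0$ and $\mathcal D\subset\{|x|>r_0\}$ is an open disc, with center $x_0$.

Indeed, $h=\epsilon(H_\nu-H_s)+O(\epsilon^2)$. So $H_\nu(x_0)>H_s(x_0)$ implies (13).

If $H_\nu=H_s$ on an open set, Eq. (4) gives there
$$h=\tfrac14\epsilon^2\,\tau\big[(Y-\tilde Y)^2\big]_{\epsilon=0}+O(\epsilon^3),$$
with $Y,\tilde Y$ formed from $s$. This implies (13) unless $s$ is normal. For normal $s$, analyticity and the expansion
$$H_\nu(x)=\sum_{j,k\ge0}x^{-j-1}\bar x^{-k-1}\int w^j\bar w^k\,d\nu$$
show that all mixed moments of $s$ and $\nu$ agree.

We now assume (13) and derive a contradiction.

**Step 3: the surface.** For $m\in\mathbb H$, let $\lambda(m)=\min(1,D(m)_+)$ and
$$\Xi(m)=(1-\lambda(m))\,\mathcal P_s(m)+\lambda(m)\,m .$$
For boundary points put $\Xi(p)=\{p\}$. The values of $\Xi$ are convex. We check that its graph is closed.

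Only one case needs attention: $m_n\in\mathbb H$ tends to a boundary point $p$, while some $p_n\in\mathcal P_s(m_n)$ tends to $p'\ne p$. Normalize the matrices $P_n=P(p_n)$ and $Q_n=Q(m_n)$ to trace one. Then $\mathrm{Tr}\,P_nQ_n$ stays away from zero, so $J_s(Q_n)$ is bounded above.

On the other hand, $J_\nu(Q_n)\to\infty$. For $p=\infty$, test Eq. (7) with $P(\infty)$. For $p=(w,0)$, testing with $P(w,\epsilon)$ gives
$$\liminf J_\nu(Q_n)\ge F_\nu(w,\epsilon)-\log\epsilon .$$
This tends to infinity as $\epsilon\to0$, because $\nu\ne\delta_w$. Hence $D(m_n)\to\infty$ and eventually $\Xi(m_n)=\{m_n\}$, as required.

Set
$$\Sigma(z)=\Xi(\mathcal A(z)),\qquad \Sigma=\bigcup_{z\in\hat{\mathbb C}}\Sigma(z).$$
The map $z\mapsto\Sigma(z)$ has closed graph and connected values, and $\Sigma$ is compact.

If $m\in\mathcal A(z)\cap\mathbb H$, then $D(m)\le0$. For finite $z$ this follows from

$$(\phi_\nu+\phi_{z-b})(m)=\Phi_\nu(z)\le\Phi_s(z)\le(\phi_s+\phi_{z-b})(m). \tag{14}$$

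For $z=\infty$ it follows from $I_\nu(m)=\inf I_\nu=0$. So $\Xi(m)=\mathcal P_s(m)$. Every $p\neq\infty$ in this set satisfies $h(p)\le D(m)\le0$, by Eq. (5). Together with Lemma 3 this gives

$$F_\nu\le F_s\quad\text{on }\Sigma\setminus\mathcal Z . \tag{15}$$

In particular, $\Sigma$ does not meet $\mathcal N\cap\mathbb H$.

**Step 4: the surface is single valued in $\mathcal N$.** Suppose $(x,0)\in\Sigma(z)$ with $x\in\mathcal D$. This point is not in $\mathcal Z$, so $(x,0)\in\mathcal P_s(m)$ for some $m=(\zeta,t)\in\mathcal A(z)\cap\mathbb H$. From $0=h(x,0)\le D(m)\le0$ we get $D(m)=0$.

A second point of the convex set $\mathcal P_s(m)\subset\Sigma$ would give a chord entering $\mathcal N\cap\mathbb H$. Hence $\mathcal P_s(m)=\{(x,0)\}$. It follows that $z\ne\infty$, since otherwise $I_s(m)=0$ and $\infty\in\mathcal P_s(m)$.

Equality now holds throughout Eq. (14), so $m$ also minimizes $\phi_s+\phi_{z-b}$. By Lemma 2, $I_s$ is differentiable at $m$, with
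$$\partial_\zeta I_s=g=G(x)=\frac{\bar x-\bar\zeta}T,\qquad T=|x-\zeta|^2+t .$$
Using $(\zeta+v,t)$ as a trial point for $\Phi_s(z+v)$ shows that $g$ is an upper derivative of $\Phi_s$ at $z$. So $z$ determines $g$, and $g$ determines $x$.

Thus $\Sigma(z)\cap\mathcal N$ is a single point. By connectedness, this point is all of $\Sigma(z)$. Consequently the set
$$\Omega=\{z:\Sigma(z)\cap\mathcal N\neq\emptyset\}=\{z:\Sigma(z)\subset\mathcal N\}$$
is open and omits $\infty$. On $\Omega$ we have $\Sigma(z)=\{(x(z),0)\}$ with $x(z)$ continuous. By Step 1, $x(z)$ takes the value $x_0$.

**Step 5: $x(z)$ is holomorphic.** Keep the notation of Step 4 and put $y=z-x+1/g$. Then $y-(z-\zeta)=t/(\bar x-\bar\zeta)$. The quantity $T'=|y-z+\zeta|^2+t$ therefore satisfies
$$\frac1T+\frac1{T'}=\frac1t,\qquad \frac{\overline{y-z+\zeta}}{T'}=g .$$
These identities say that $\log T+\log T'-\log t$ is stationary at $m$, with $x,y,z$ fixed.

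We also know that $I_s+\log T$ is stationary at $m$, and that the bracket in Eq. (6) is minimal there. The converse in Lemma 2(a) now gives
$$(y,0)\in\mathcal P_b(z-\zeta,t).$$
By Lemma 2(b), $g$ is an upper derivative of $F_b(\cdot,0)$ at $y$, and $H_b(y)\le1/t$.

It follows that $y$ determines $g$, hence $x$, hence $z$. So $y(z)$ is continuous and injective. By invariance of domain, it is a homeomorphism of $\Omega$ onto an open set.

The parameter $t$ is locally bounded below on $\Omega$. Otherwise some $\mathcal A(z)$ with $z\in\Omega$ would contain a boundary point. That point would lie in $\mathcal Z\cap\Sigma(z)$, which is empty. Thus $H_b$ is locally bounded on $y(\Omega)$.

By Eq. (3),
$$0\le\partial_y\partial_{\bar y}F_b(y,\epsilon)\le\epsilon\,\tau(|b-y|^2+\epsilon)^{-2}\le H_b(y).$$
The middle bound tends to zero as $\epsilon\to0$. By dominated convergence, $F_b(\cdot,0)$ is harmonic on $y(\Omega)$.

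Hence $g=\partial_yF_b(y,0)$ is holomorphic in $y$. So are $x=G^{-1}(g)$ and the injective function $z=x+y-1/g$. Therefore $x$ is holomorphic in $z$.

**Step 6: the winding number.** The set $x^{-1}(x_0)$ is nonempty, and it is compact by the closed graph property. It contains no component of $\Omega$, because such a component would be open and closed in $\hat{\mathbb C}$. So it is finite. By holomorphy, all local degrees of $x$ at its points are positive.

We use Cellina's approximation theorem [16]. It applies to a closed-graph map from a compact metric space to the nonempty convex subsets of a closed ball. It provides continuous maps whose graphs lie in arbitrarily small neighborhoods of the given graph.

Apply the theorem to $\mathcal A$ and to $\Xi$, and compose. By compactness we obtain continuous maps $u_n:\hat{\mathbb C}\to\overline{\mathbb H}$ whose graphs lie in shrinking neighborhoods of the graph of $z\mapsto\Sigma(z)$.

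Let $p_*=(x_0,\epsilon_0/2)$. For large $n$, the map $u_n$ avoids $p_*$. Compose it with radial projection from $p_*$ onto the boundary sphere. The preimages of $(x_0,0)$ are those $z$ for which $u_n(z)$ lies on the chord from $p_*$ to $(x_0,0)$.

This chord meets $\Sigma$ only at its endpoint. So for large $n$, all preimages lie in fixed small discs around the points of $x^{-1}(x_0)$. On these discs, $u_n\to(x(\cdot),0)$ uniformly. The degree of the projected map is thus the sum of the local degrees of $x$, which is nonzero. In other words, $u_n$ has nonzero winding number around $p_*$.

Consequently every path in $\overline{\mathbb H}$ from $p_*$ to the boundary meets $\Sigma$, possibly at its endpoint. A path avoiding $\Sigma$ would avoid the image of $u_n$ for large $n$. It would then join $p_*$ to the exterior of the ball, where the winding number is zero.

**Step 7: the contradiction.** Start Brownian motion at $p_*$ and stop it at the first time $\sigma\le\infty$ at which it lies in $\Sigma$. Such a time exists by Step 6. Almost surely $\beta_\sigma\notin\mathcal Z$. Lemma 1 and Eq. (15) give
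$$F_\nu(p_*)=\mathbb EF_\nu(\beta_\sigma)\le\mathbb EF_s(\beta_\sigma)\le F_s(p_*).$$
This contradicts (13). ∎

### D. The inversion formula

Define
$$\mathcal E(a)=\int_{r_0<|x|<2r_0}H_a(x)\,d^2x .$$
On measures this is the linear functional
$$\mathcal E(\nu)=\pi\int\log\frac{4r_0^2-|w|^2}{r_0^2-|w|^2}\,d\nu(w).$$
If $V_\rho=\Phi_\mu$, then Theorem 2 shows that $\mu$ is the unique solution of the problem

$$\text{maximize }\mathcal E(\nu)\ \text{ over probability measures on }\{|w|\le1\}\ \text{ with }\ \Phi_\nu\le V_\rho . \tag{16}$$

*Proof of Theorem 1.* Consider pairs $(\mu,\rho)$ of probability measures on the closed discs of radii $1$ and $K+1$. Let $\mathcal C$ be the set of pairs such that $V_\rho\le\Phi_\mu$ almost everywhere, with equality if $\mu$ is not a point mass. Weak convergence on a fixed disc implies $L^1_{\rm loc}$ convergence of potentials. So $\mathcal C$ is compact, by Eq. (10).

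We claim that $\rho$ determines $\mu$ on $\mathcal C$. Let $(\nu,\rho)$ and $(\mu,\rho)$ lie in $\mathcal C$.

If $\nu$ is not a point mass, then $\Phi_\nu\le\Phi_\mu$. Theorem 2 gives
$$H_\mu\ge H_\nu>|G_\nu|^2=|G_\mu|^2,$$
so $\mu$ is not a point mass either. Exchanging the roles gives $H_\mu=H_\nu$, and hence $\mu=\nu$.

If both are point masses, the argument of Step 1 gives $\Phi_\mu=V_\rho=\Phi_\nu$ near infinity. Then $G_\mu=G_\nu$, and again $\mu=\nu$.

By compactness, $\mu$ is a continuous function of $\rho$ on the projection of $\mathcal C$. Define $\mathcal T$ by making a Borel choice of a $W_1$-nearest point in this projection and applying that function.

Every subsequence of $(S_N)$ has a further subsequence along which $\rho_{S_N}$ converges. By Fubini's theorem, we may extract once more so that the limits in Proposition 1 hold almost surely for almost every $z$. Almost surely, all limit points of $(\rho_{S_N},\rho_{M_N})$ along this subsequence lie in $\mathcal C$. This proves the first assertion.

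If $\rho_{S_N}\to\mu$ and $\mu$ is not a point mass, every such limit point has $V_\rho=\Phi_\mu$. This determines $\rho$ and proves the second assertion. ∎

**Corollary 1.** *Let $b$ be as in the noise assumption, and let $s$ be a normal contraction that is $*$-free from $b$. The Brown measure of $s+b$ determines the spectral measure $\mu$ of $s$.*

*Proof.* Choose normal contractions $S_N$ with $\rho_{S_N}\to\mu$. Then $M_N\to s+b$ in $*$-moments almost surely [17].

By Śniady's theorem [5, Theorem 6], there are $t_N\to0$ such that the eigenvalue measure of $M_N+\sqrt{t_N}X$ converges almost surely to the Brown measure $\rho$ of $s+b$. This matrix has the law of the model (2) with noise $B_N+\sqrt{t_N}X$, whose limit is again $b$. After conditioning on $X$ and enlarging $K$, the preceding proof gives $(\mu,\rho)\in\mathcal C$. ∎

## III. Particular cases

We now consider three situations:

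1. a normal source in generic position, with general $L,R$;
2. a normal source with $L=R=1$, where we obtain error bounds;
3. a non-normal source.

### A. Normal $S$ in generic position and general $L,R$

Let $L,R$ be uniformly bounded positive diagonal matrices. Assume that the empirical law of the pairs $(L_{ii},R_{ii})$ converges, and that $\tau L^2$ and $\tau R^2$ have positive limits.

By asymptotic freeness [17], $B_N=LXR$ converges almost surely in $*$-moments, and its norm is eventually bounded by a fixed constant. The limit has $\tau b=0$ and $\tau|b|^2=\lim\tau L^2\,\tau R^2>0$, so it is not scalar. Conditioning on $X$ gives the following.

**Corollary 2.** *In the model (1), let $L,R$ be as above. Let $S$ be a normal contraction with fixed eigenvalues and a Haar eigenbasis independent of $X$. Then $W_1(\mathcal T(\rho_M),\rho_S)\to0$ in probability.*

### B. Normal $S$ and $L=R=1$

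For $M=S+X$ no assumption on the eigenbasis is needed. The limiting potential is known [6, 7] and can be written as

$$\Psi_\mu(z)=\max_{\epsilon\ge0}\,[F_\mu(z,\epsilon)-\epsilon]. \tag{17}$$

An upper bound on $\Psi_\nu$ is a family of constraints that are linear in $\nu$. This suggests the following estimator.

Put $\delta=C_0\log N/N$. Among probability measures $\nu$ on the closed unit disc, maximize $\int|w|^2d\nu$ subject to

$$\int\log(|z-w|^2+\epsilon)\,d\nu(w)\le V_{\rho_M}(z)+\epsilon+\delta \tag{18}$$

for all $\epsilon>0$ and all $z\in N^{-1}(\mathbb Z+i\mathbb Z)$ with $|z|\le3$. This linear program over measures uses only the eigenvalues of $M$.

**Theorem 3.** *There are absolute constants $C_0,C$ such that the following holds for $N\ge2$ and every normal $S$ with $\|S\|\le1$. With probability at least $1-1/N$, the program is feasible, and every maximizer $\hat\mu$ satisfies*
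$$\Big|\int w^j\bar w^k\,d(\hat\mu-\rho_S)\Big|\le C^{j+k}\,\frac{\log N}N\quad(j,k\ge0),\qquad W_1(\hat\mu,\rho_S)\le\frac C{\log N}.$$

The proof is in App. B.

For fixed $j+k\ge1$, the moment bound is optimal up to the logarithm, even for an observer who sees every entry of $M$. Indeed, the sources $\frac12\mathbf 1$ and $(\frac12+\frac1N)\mathbf 1$ give laws with relative entropy $1$, while their moments differ by order $1/N$.

### C. Non-normal $S$

Normality cannot be dropped from Theorem 1. Let $\mu$ be uniform on the disc of radius $1/2$. Put $\alpha=1/4$ and
$$q=\sqrt{(\alpha+\epsilon-|z|^2)^2+4\epsilon|z|^2}.$$
Integration in polar coordinates gives
$$\partial_\epsilon F_\mu=\frac1\alpha\log\frac{\alpha+\epsilon-|z|^2+q}{2\epsilon},\qquad z\,\partial_zF_\mu=\frac{\alpha+\epsilon+|z|^2-q}{2\alpha}.$$

Let $r^2=\alpha/(1-e^{-\alpha})\approx1.13$. For $|z|<r$, the maximizer in Eq. (17) is $\epsilon=e^{-\alpha}(r^2-|z|^2)$, and $z\,\partial_z\Psi_\mu=|z|^2/r^2$. So the limiting density of $S+X$ is uniform on the disc of radius $r$.

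Now take $S'=\sqrt{r^2-1}\,X'$ with an independent Ginibre matrix $X'$. Its norm tends to about $0.72$, and its eigenvalues fill a disc of radius about $0.36$. Since $S'+X$ has the law of $rX$, its limiting density is the same as that of $S+X$.

Thus the limiting density determines neither the spectrum of a general source nor whether the source is normal. Comparison with $0+rX$ also shows that the noise level must be known.

The ambiguity has a definite direction, for every admissible noise.

**Corollary 3.** *Under the noise assumption, let $\rho$ be the limit produced by normal contractions with limiting spectrum $\mu$, not a point mass. Let arbitrary contractions $S_N'\to s$ in $*$-moments produce the same limit $\rho$ in probability. Then $\mathcal E(s)\ge\mathcal E(\mu)$, with equality only if $s$ is normal with spectral measure $\mu$.*

*Proof.* Proposition 1 gives $\Phi_\mu=V_\rho\le\Phi_s$ almost everywhere. Apply Theorem 2. ∎

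## IV. Conclusions

Under known, bounded, unitarily invariant noise with a non-scalar limit, the complex eigenvalues of one sample asymptotically determine the spectral distribution of a bounded normal source. For non-normal sources they do not in general. This gives the dichotomy observed in Ref. [1] a consequence for inference.

Three questions remain open here. First, we prove no rate for general noise. Second, our argument does not cover a source that shares its eigenbasis with non-trivial $L$ and $R$. Third, Corollary 3 identifies the normal source among those compatible with a given density, but it does not describe all the others.

## Appendix A: Derivation of Proposition 1

Fix $z$. Write $A=S_N$, $B'=z-B_N$ and $M_z=M_N-z=A-UB'U^\dagger$. Let
$$\Phi^{(N)}=\inf_{\mathbb H}(\phi_A+\phi_{B'}).$$
By Eq. (10), it suffices to compare $V_N(z)=N^{-1}\log|\det M_z|^2$ with $\Phi^{(N)}$. We do this through moments of the determinant and of its inverse, in the spirit of Ref. [18]. Constants may depend on $z$ and $K$.

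We use two standard facts. For $v$ uniform on the unit sphere of $\mathbb C^N$ and a matrix $W>0$,

$$\mathbb E\langle v,Wv\rangle^{-N}=1/\det W . \tag{A1}$$

For every fixed matrix $A'$, the least singular value satisfies [19]

$$\mathbb P\big(s_{\min}(A'+X)\le u\big)\le N^2u^2. \tag{A2}$$

### 1. Upper bound

Fix $\Gamma\in SL_2(\mathbb C)$. Let $\omega,\omega'\in\Lambda^N(\mathbb C^2\otimes\mathbb C^N)$ be the wedge products of the columns of $\Gamma\binom1A$ and $\Gamma\binom1{B'}$. Then
$$|\det M_z|=|\omega\wedge U\omega'|=|\langle *\omega,U\omega'\rangle| ,$$
where the Hodge star is antiunitary and commutes with $SU(2)$.

Skew Howe duality [20] gives the orthogonal decomposition
$$\Lambda^N(\mathbb C^2\otimes\mathbb C^N)=\bigoplus_{0\le j\le N/2}\mathcal V_j\otimes\mathcal W_j .$$
Here $\mathcal V_j$ is the irreducible $GL_2$ module of highest weight $(N-j,j)$. The $\mathcal W_j$ are the inequivalent irreducible $U(N)$ modules with the transposed diagrams, and
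$$\dim\mathcal W_j=\binom Nj^2-\binom N{j-1}^2\ge\frac1{N+1}\binom Nj^2 .$$
The Hodge star preserves each summand, since the $\mathcal V_j$ have different dimensions. Schur orthogonality therefore gives
$$\mathbb E|\det M_z|^2\le\sum_j\frac{\|\omega_j\|^2\|\omega_j'\|^2}{\dim\mathcal W_j}.$$

By Eq. (9), $e^{N\phi_A(m_\Gamma)}$ is the maximum of $\langle\omega,P\omega\rangle$ over density matrices $P$, acting on the exterior power. Average over the $SU(2)$ conjugates of $\mathrm{diag}(1-j/N,\,j/N)$ and keep only the highest weight of $\mathcal V_j$. This yields
$$e^{N\phi_A(m_\Gamma)}\ge\frac{\|\omega_j\|^2}{N+1}\Big(1-\frac jN\Big)^{N-j}\Big(\frac jN\Big)^j\ge\frac{\|\omega_j\|^2}{(N+1)^2\binom Nj}.$$
The same bound holds for $B'$ and $\omega'$. Optimizing over $\Gamma$, we find
$$\mathbb E|\det M_z|^2\le(N+1)^6e^{N\Phi^{(N)}} .$$
Markov's inequality proves the first assertion of Proposition 1.

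### 2. The least singular value

Now let $A$ be normal, with a non-scalar limit. By the Borel–Cantelli lemma, for almost every $z$ and all large $N$, every eigenvalue of $A$ is at distance at least $N^{-2}$ from every eigenvalue of $B'$. Fix such a $z$. We show that

$$\mathbb P\big(s_{\min}(M_z)<e^{-2\sqrt N}\big)\to0 . \tag{A3}$$

The determinant is real analytic in $U$. It is nonzero when $U$ makes both matrices upper triangular in a common basis. So $M_z$ is almost surely invertible.

As in Ref. [21], we exploit the invariance of Haar measure under simple rotations. For a unit vector $w$, replace $U$ by $(1+(e^{i\theta}-1)ww^\dagger)U$ with $\theta$ uniform. The determinant becomes $e^{-i\theta}$ times a polynomial of degree at most two in $e^{i\theta}$. The modulus of its logarithmic derivative in $\theta$ therefore exceeds $N^3$ with probability $O(N^{-3})$.

This modulus equals $|w^\dagger[A,M_z^{-1}]w|$, evaluated at the rotated unitary. Polarization with $O(N^2)$ fixed vectors $w$ gives
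$$\|[A,M_z^{-1}]\|\le CN^4$$
with probability $1-O(1/N)$.

Since $A$ is normal, it has a unit eigenvector $e$, with $Ae=\alpha e$, such that $|M_z^{-1}e|\ge\|M_z^{-1}\|/\sqrt N$. The unit vector $v\propto M_z^{-1}e$ then satisfies
$$|(A-\alpha)v|+|(UB'U^\dagger-\alpha)v|\le CN^5s_{\min}(M_z).$$

Let $E_\alpha$ and $E'_\alpha$ be spanned by the right singular vectors of $A-\alpha$ and $B'-\alpha$ with singular values at most $e^{-\sqrt N}$. Then $v$ is within distance $CN^5e^{\sqrt N}s_{\min}(M_z)$ of both $E_\alpha$ and $UE_\alpha'$.

The limit of $A$ is not scalar, so $\dim E_\alpha\le(1-c)N$ for some $c>0$, uniformly in $\alpha$. The bound $|\det(B'-\alpha)|\ge N^{-2N}$ gives $\dim E'_\alpha\le C\sqrt N\log N$. The two dimensions thus sum to at most $N$.

Realize $UE'_\alpha$ as the range of a Gaussian matrix. Apply Eq. (A2) to a square block of its component in $E_\alpha^\perp$, and use the standard Gaussian norm bound. With probability $1-O(N^{-4})$, every unit vector of $UE'_\alpha$ is at distance at least $N^{-3}$ from $E_\alpha$.

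A union bound over the eigenvalues $\alpha$ gives $s_{\min}(M_z)\ge C^{-1}N^{-8}e^{-\sqrt N}$ with probability $1-O(1/N)$. This proves Eq. (A3).

### 3. Lower bound

Let $v$ be uniform on the sphere and independent of $U$. Write
$$Av=\zeta_1v+\eta_1u_1,\qquad UB'U^\dagger v=\zeta_2v+\eta_2u_2,$$
with $\eta_i\ge0$ and unit vectors $u_i\perp v$. If $\eta_i=0$, choose $u_i$ uniformly.

The pairs $(\zeta_i,\eta_i)$ are independent, being functions of $v$ and of $U^\dagger v$. Given these two vectors, $u_2$ is uniform on the unit sphere of $v^\perp$. Hence $c=\mathrm{Re}\langle u_1,u_2\rangle$ is independent of both pairs, with density proportional to $(1-c^2)^{N-5/2}$. In particular,
$$\mathbb E(1-c^2)^{-(N-2)}\le C\sqrt N .$$

Put $s_0=e^{-2\sqrt N}$ and $\gamma=s_0/N$. Round $\eta_i$ to a multiple $\hat\eta_i$ of $\gamma$ in $[\eta_i+\gamma,\eta_i+2\gamma)$. Round $\zeta_i$ to a point $\hat\zeta_i$ of $\gamma^2(\mathbb Z+i\mathbb Z)$ within distance $\gamma^2$. The points $m_i=(\hat\zeta_i,\hat\eta_i^2)$ take $e^{O(\sqrt N)}$ values.

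For every $p=(x,\epsilon)\in\mathbb H$ we have
$$|(A-x)v|^2+\epsilon\le(1+\gamma)^2\,T(p,m_1).$$
Apply Markov's inequality with Eq. (A1), and optimize over $p$. For large $N$ this gives
$$\mathbb P(m_1=m)\le2e^{-NI_A(m)},\qquad \mathbb P(m_2=m)\le2e^{-NI_{B'}(m)} .$$

Rounding changes $|M_zv|$ by at most $6\gamma$. With $d=d(m_1,m_2)$, the square of the rounded length is
$$2\hat\eta_1\hat\eta_2(\cosh d-c)\ge\ell\,(1-c^2),\qquad \ell=\hat\eta_1\hat\eta_2e^d\le C .$$
On the event $s_{\min}(M_z)\ge s_0$ we therefore have
$$|M_zv|^{-2N}\le Cs_0^{-4}\,\ell^{-N}(1-c^2)^{-(N-2)} .$$

By the Lipschitz property in Lemma 2(c),
$$I_A(m_1)+I_{B'}(m_2)+\log\ell=\phi_A(m_1)+\phi_{B'}(m_2)+d\ge\Phi^{(N)} .$$
Sum over the values of $m_1,m_2$ and use Eq. (A1) once more. We obtain
$$\mathbb E\big[|\det M_z|^{-2};\ s_{\min}(M_z)\ge s_0\big]\le e^{-N\Phi^{(N)}+O(\sqrt N)} .$$
Markov's inequality and Eqs. (A3) and (10) prove the second assertion. ∎

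## Appendix B: Details of the case $L=R=1$

We prove Theorem 3. Write $\mu=\rho_S$.

**The potential at one point.** Fix $|z|\le3$ and put $A=S-z$ and $\Psi=\Psi_\mu(z)$. Expansion in minors gives
$$\mathbb E|\det(A+X)|^2=N\int_0^\infty e^{N(F_\mu(z,\epsilon)-\epsilon)}d\epsilon\le(2N+2)e^{N\Psi},$$
where we used $\partial_\epsilon F_\mu\le1/2$ for $\epsilon\ge2$.

For the other direction, let $v$ be uniform on the sphere and put $\xi=\max(|Av|^2,|Xv|^2)$. The two entries of this maximum are independent. By Eq. (A1) and the exponential Markov inequality,
$$\mathbb P(\xi\le u)\le(u+\epsilon)^Ne^{-NF_\mu(z,\epsilon)}\cdot e^{N\epsilon}(1+\epsilon/u)^{-N}.$$
Optimizing over $\epsilon$ gives $\mathbb P(\xi\le u)\le u^Ne^{-N\Psi}$. Hence $\mathbb E\xi^{1-N}\le Ne^{-(N-1)\Psi}$.

Newton's shell theorem in $\mathbb R^{2N}$ gives $\mathbb E|(A+X)v|^{2-2N}=\mathbb E\xi^{1-N}$. With Eq. (A1), this yields
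$$\mathbb E\big[s_{\min}(A+X)^2\,|\det(A+X)|^{-2}\big]\le CNe^{-N\Psi}.$$

Combine the two moment bounds with Eq. (A2) and a union bound. For $C_0$ large, with probability at least $1-1/N$, we have $|V_{\rho_M}-\Psi_\mu|\le\delta$ at all grid points. On this event $\mu$ is feasible, and a maximizer $\hat\mu$ exists by compactness.

**The maximum principle.** The inequality $(u+\gamma)^2\le(1+\gamma)(u^2+\gamma)$ shows that every $\Psi_\nu$ is $2$-Lipschitz. So $\Psi_{\hat\mu}\le\Psi_\mu+3\delta$ on $|z|\le2$.

For $|z|\ge2$ we have $\Psi_\nu=V_\nu$. The difference $\Psi_{\hat\mu}-\Psi_\mu$ is harmonic there and vanishes at infinity. The bound therefore holds on all of $\mathbb C$.

By strict concavity, the maximizer $\epsilon(z)$ in Eq. (17) is unique and continuous. It is at most $1$ and vanishes for $|z|\ge2$. On its graph,
$$h:=F_{\hat\mu}-F_\mu\le3\delta .$$
Stop Brownian motion on this graph. Lemma 1 gives $h\le3\delta$ above it, in particular for $|z|^2+\epsilon\ge9$.

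**The moments.** Write $y=(z,y_3,y_4)\in\mathbb R^4$ and $\epsilon=y_3^2+y_4^2$, so that
$$h(y)=\int\log|y-w|^2\,d(\hat\mu-\mu)(w).$$
For $|y|=r>1$, with $\theta$ the angle between $y$ and $w$,
$$\log|y-w|^2=\log r^2-\sum_{n\ge1}\frac{|w|^n}{nr^n}\big(\mathsf U_n-\mathsf U_{n-2}\big)(\cos\theta).$$
Here $\mathsf U_n$ is the Chebyshev polynomial of the second kind and $\mathsf U_{-1}=0$. The kernel $(n+1)\mathsf U_n$ reproduces spherical harmonics of degree $n$ on the three-sphere.

The mean of $h$ over $|y|=r$ is therefore $(2r^2)^{-1}\int|w|^2d(\hat\mu-\mu)$. This is nonnegative, because $\hat\mu$ is a maximizer and $\mu$ is feasible. Hence the mean of $|h|$ is at most $6\delta$ for $r\ge3$.

Let $\mathcal Y(y)=(\mathrm{Re}(e^{-i\vartheta}z)+iy_3)^n$ with $n\ge1$. This polynomial is harmonic, and it is bounded by one on the unit sphere. The mean of $h(y)\mathcal Y(y/r)$ over $|y|=r$ equals
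$$\int\Big[-\frac{\mathcal Y(w)}{n(n+1)r^n}+\frac{|w|^2\,\mathcal Y(w)}{(n+1)(n+2)r^{n+2}}\Big]d(\hat\mu-\mu)(w).$$
Use $r=3$ and $r=4$ to eliminate the second term. We get
$$\Big|\int(\mathrm{Re}\,e^{-i\vartheta}w)^n\,d(\hat\mu-\mu)\Big|\le C^n\delta .$$
Taking Fourier coefficients in $\vartheta$ gives the bound on the mixed moments.

Finally, consider a $1$-Lipschitz function on $[-1,1]^2$ that vanishes at the origin. By Jackson's theorem, it is within $C/n$ of a polynomial of degree $n$. The absolute values of the coefficients of this polynomial sum to at most $C^n$. Thus
$$W_1(\hat\mu,\mu)\le C/n+C^n\delta .$$
Choosing $n$ to be a small multiple of $\log N$ completes the proof. ∎
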